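# The Least Exploitable Private Learner in Repeated Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a strategic optimizer can win, above the value of a repeated zero-sum game, from the best learner who does not know the game and observes only her $m$-dimensional payoff vectors. Multiplicative Weights and its private version concede order $\sqrt T$ in $T$ rounds. We show that without privacy the optimal surplus lies between $\Omega(\sqrt m)$ and $O(\sqrt m\log m)$, independently of the horizon. Under $\epsilon$-differential privacy it lies between $\Omega(\sqrt m\log T/\epsilon)$ and $O(\sqrt m\log m\log T/\epsilon)$ for all large $T$. Thus privacy multiplies the optimal surplus by $\log T/\epsilon$, up to a factor $O(\log m)$. Both upper bounds are uniform over games, hold against adaptive optimizers, and are attained by no-regret learners.

## 1 Introduction

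A learner who does not know the game usually defends herself by minimizing regret. This holds the optimizer's surplus over $T\,\mathrm{Val}(A)$ to order $\sqrt T$, and against standard learners he can collect that much. Su [2026] shows that privacy noise does not stop him: an alternating optimizer wins $\Omega(\sqrt T)$ from tree-based differentially private Multiplicative Weights (DP-MWU). That paper ends with a question, credited to Brown, of whether a better private learner can escape this attack.

We study the question for all learners and all attacks at once. Let $S_T(m)$ be the smallest surplus that a learner with $m$ actions can guarantee in every game against every optimizer. Let $S_T^\epsilon(m)$ be the same quantity for $\epsilon$-differentially private learners. We prove

$$\frac{\sqrt m}{2}\le S_T(m)\le C\sqrt m\log m, \tag{1}$$

$$c\,\frac{\sqrt m\log T}{\epsilon}\le S^\epsilon_T(m)\le C\,\frac{(\sqrt m\log T+m^4)\log m}{\epsilon}. \tag{2}$$

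The lower bounds require $T\ge m$ and $T\ge (Cm/\epsilon)^4$, respectively. For each fixed $m$, the optimal surplus is therefore $\Theta(1)$ without privacy and $\Theta(\log T/\epsilon)$ with it. Our learners also have regret $O(\sqrt{T\log (mT)})$ and $O(\sqrt{mT\log(mT)/\epsilon})$, respectively. Brown's question thus has a positive answer, although privacy makes an unbounded surplus unavoidable.

For the upper bounds, we treat each payoff vector as a linear constraint on the unknown pair consisting of a min-max strategy and the value. The learner tracks the shrinking feasible set. The difficulty is that the value is unknown: conceding even an extra $1/t$ in round $t$ would destroy (1). We give a tracking rule in which the rounds spent below the true value pay for later movement. The private learner applies this rule to privately released constraints.

For the lower bound, the optimizer waits until a random time and then attacks about $\log T/\epsilon$ times. A private learner cannot reliably change her behavior at that particular time after so few observations.

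### 1.1 Preliminaries

Throughout, $m,T\ge2$ and $0<\epsilon\le1$. Logarithms are natural, $\|\cdot\|$ is the $\ell_1$ norm, and $C,c$ in bounds denote positive absolute constants.

**Repeated Zero-Sum Matrix Games** The optimizer's payoff matrix is $A\in[-1,1]^{n\times m}$. In round $t$ he plays $x_t\in\Delta_n$, and the learner plays $y_t\in\Delta_m$. She pays him $\langle \ell_t,y_t\rangle$, where $\ell_t=A^\top x_t$. A min-max strategy $y^\star$ satisfies

$$\langle \ell_t,y^\star\rangle\le \mathrm{Val}(A)\qquad\text{for all }t. \tag{3}$$

**The Learner** The learner knows neither $A$ nor $n$, and observes $\ell_t$ after round $t$. She is *$\epsilon$-private* if replacing one vector in a sequence $\ell_1,\dots,\ell_T\in[-1,1]^m$ changes the probability of any event about $(y_1,\dots,y_T)$ by a factor of at most $e^\epsilon$. Her regret is

$$\mathrm{Regret}_T=\mathbb E\Big[\sum_t\langle\ell_t,y_t\rangle-\min_{y\in\Delta_m}\sum_t\langle\ell_t,y\rangle\Big].$$

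**The Optimizer** The optimizer knows $A$ and the learner's rule, and may adapt to all past play. His surplus is

$$\mathrm{Surplus}_T=\mathbb E\Big[\sum_t\langle\ell_t,y_t\rangle\Big]-T\,\mathrm{Val}(A).$$

Taking the supremum over $n$, $A$ and the optimizer, and then the infimum over learners, defines $S_T(m)$. Restricting to $\epsilon$-private learners defines $S^\epsilon_T(m)$.

**Private Mechanisms** We use three standard mechanisms. Under the stated change of input, each changes the probability or density of every outcome by a factor of at most $e^{\epsilon/4}$.

- *AboveThreshold* [Dwork and Roth, 2014, Theorem 3.23] adds $\mathrm{Lap}(8/\epsilon)$ to a threshold once. It fires at the first count that, with fresh $\mathrm{Lap}(16/\epsilon)$ noise, reaches the noisy threshold. Every count may change by 1.
- The *exponential mechanism* [McSherry and Talwar, 2007] picks $u$ from a finite set with probability proportional to $e^{\epsilon\,\mathrm{score}(u)/8}$. Every score may change by 1.
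- The *norm mechanism* [Hardt and Talwar, 2010] adds to a vector in $\mathbb R^d$ a noise $Z$ with density proportional to $e^{-\epsilon\|z\|_\infty/8}$. The vector may change by 2 in $\ell_\infty$. Here $\mathbb E\|Z\|_\infty=8d/\epsilon$.

## 2 Related Work

Assos et al. [2024] and Su and Vlatakis-Gkaragkounis [2026a] extract surplus of order $\sqrt T$ from MWU and FTRL. Su [2026] does so for the private learner of Agarwal and Singh [2017], and Su and Vlatakis-Gkaragkounis [2026b] treat FTRL with general score noise. Their lower bounds concern particular update rules, whereas ours apply to every learner.

Surplus is also called Nash regret. With noisy payoffs and observed opponent actions, O'Donoghue et al. [2021] obtain $\widetilde O(\sqrt{nmT})$. Maiti et al. [2025] and Zhang [2026] obtain $O(\log^2T)$ with a constant depending on $A$. Those feedback models differ from ours, and our bounds depend on neither $A$ nor $n$. When a min-max strategy is known, constant surplus is compatible with no regret [Even-Dar et al., 2008, Sani et al., 2014, Müller et al., 2025]. Proposition 5 is a noisy, batched version of the weighting method in the first two of these papers.

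The closest work in technique is Bubeck et al. [2020], who, building on Argue et al. [2019], chase nested convex bodies in the $\ell_1$ unit ball with movement $O(\sqrt d\log d)$. Their theorem would give the upper bound in (1) if $\mathrm{Val}(A)$ were known. We borrow their strongly log-concave centroid of an enlarged body, their use of a second chaser at small scales, and their Hadamard example. Sarkar and Chakrabartty [2026] apply nested chasing to optimization over shrinking feasible sets, and Sellke [2020] gives multiplicative guarantees for chasing convex functions. We need an additive, horizon-free bound on objective cost plus movement, which also tolerates noisy constraints.

Updating only when AboveThreshold fires follows Asi et al. [2023]. Beimel et al. [2019] combine the exponential mechanism with convex-geometric depth. Logarithmic lower bounds for private online classification are due to Cohen et al. [2024], Dmitriev et al. [2024] and Li et al. [2024]. We use their idea of hiding the time at which informative inputs arrive.

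## 3 Results

### 3.1 Upper Bound

We first show that the mean of a log-concave distribution remains a good point after the distribution changes slightly. Densities on a compact convex set $D$ are taken relative to its affine hull.

**Lemma 1.** *Let $\mu,\nu$ be log-concave densities on $D$, with means $z,z'$.*

*(a) Suppose $\mathrm{TV}(\mu,\nu)\le1/20$, and let $F:D\to\mathbb R\cup\{+\infty\}$ be convex and $\nu$-integrable. For every real $v$,*

$$F(z)-v\le\tfrac14\,\mathbb E_\nu[F-v]+\tfrac{15}2\,\mathbb E_\nu(F-v)_+ .$$

*If $F\ge0$, then also $F(z)\le4\,\mathbb E_\nu F$.*

*(b) If $-\log\mu$ is $\sigma^{-2}$-strongly convex for $\|\cdot\|$, then $\|z-z'\|\le\sigma(1+\mathrm{KL}(\nu\|\mu))$.*

*Proof.* (a) Every halfspace containing the mean of a log-concave density has mass at least $1/e$ [Lovász and Vempala, 2007, Lemma 5.12]. Hence a convex set that omits $z$ has $\nu$-mass at most $1-1/e+1/20<0.7$. Markov's inequality then gives the claim for $F\ge0$.

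For the main claim, put $G(x)=\nu(F\le x)$ and $b=v+10\,\mathbb E_\nu(F-v)_+$. Then $G(b)\ge0.9$, so $F(z)\le b$. Fix $a<F(z)$, so that $G(a)\le0.7$. The function $G$ is log-concave, because marginals of log-concave functions are log-concave [Prékopa, 1973]. Therefore $G(x)\le0.7\,(7/9)^{(a-x)/(b-a)}$ for $x\le a$, and

$$a-\mathbb E_\nu F\le\int_{-\infty}^aG(x)\,dx\le 3(b-a).$$

Letting $a\uparrow F(z)$ gives $4F(z)\le\mathbb E_\nu F+3b$, as required.

(b) This is a standard argument; see Bobkov and Ledoux [2000]. Let $X=\langle u,\cdot\rangle/\sigma$ with $\|u\|_\infty\le1$. Writing $s=\|x-x'\|/\sigma$, strong convexity gives

$$\sqrt{e^{X(x)}\mu(x)\,e^{-X(x')}\mu(x')}\le e^{s/2-s^2/8}\mu\big(\tfrac{x+x'}2\big)\le e^{1/2}\mu\big(\tfrac{x+x'}2\big).$$

The Prékopa–Leindler inequality yields $\mathbb E_\mu e^X\,\mathbb E_\mu e^{-X}\le e$. By Jensen's inequality, $\mathbb E_\mu e^{X-\mathbb E_\mu X}\le e$. The variational formula for relative entropy gives $\mathbb E_\nu X-\mathbb E_\mu X\le1+\mathrm{KL}(\nu\|\mu)$. Maximize over $u$. □

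We now define the tracking problem. Fix $d\ge3$, a linear function $w$ on $\mathbb R^d$, and a movement cost $\omega(x)=\alpha x+\alpha'\sqrt x$ with $\alpha>0$ and $\alpha'\ge0$. Let $E_0=D\subset\mathbb R^d$ be compact and convex, with diameter at most $\rho$, where $\rho>0$. In round $t$ the tracker receives a nonempty closed convex set $E_t\subseteq E_{t-1}$ and a convex $\lambda_t$-Lipschitz penalty $h_t:D\to[0,\infty)$. It then chooses $p_t\in E_t$.

**Proposition 2.** *There are a number $r\le10^{-4}d^{-3}$ and a deterministic tracker such that, for every $T\ge1$ and $p\in E_T$,*

$$\sum_{t\le T}\big[w(p_t)+h_t(p_t)\big]+\sum_{t<T}\omega(\|p_{t+1}-p_t\|)\le Tw(p)+130\sum_{t\le T}\big[h_t(p)+r\rho\lambda_t\big]+Cd\log d\;\omega\Big(\frac{\rho}{\sqrt d}\Big).$$

*Proof.* Put $r=c_0d^{-3}$ and $H=d\log(1/r)+4d\log d$. Choose the absolute constant $c_0\le10^{-4}$ small enough that

$$10^5H\sqrt{2r}\le1\qquad\text{for all }d\ge3. \tag{4}$$

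Set $\sigma=\rho/\sqrt d$ and $\Gamma=10^4\omega(\sigma)$. Note that $2r\rho\le\sigma$.

Let $q=1+1/\log d$, fix $x_0\in D$, and define $\phi(x)=4d\log d\,\|x-x_0\|_q^2/\rho^2$. The function $\|\cdot\|_q^2$ is $2(q-1)$-strongly convex for $\|\cdot\|_q$ [Shalev-Shwartz, 2007, Lemma 17], and $\|x\|_q\le\|x\|\le e\|x\|_q$. Hence $\phi$ is $\sigma^{-2}$-strongly convex for $\|\cdot\|$, and $0\le\phi\le4d\log d$ on $D$. Let $\pi\propto e^{-\phi}$ on $D$, and define

$$F_t(x)=\min\{w(p'):p'\in E_t,\ \|p'-x\|\le r\rho\},\qquad J_t=16\sum_{s\le t}h_s,\qquad \nu_t\propto e^{-(tF_t+J_t)/\Gamma}\pi ,$$

with $\min\varnothing=+\infty$. Each $F_t$ is convex, bounded where finite, and finite on a set of positive measure. Also $F_t\le F_{t+1}$.

> **Algorithm 1:** $\mathrm{Track}(D,\rho)$
>
> 1. A phase begins in round 1. When a phase begins in round $s$, let its *anchor* $z$ be the mean of $\nu_s$, and let $D'=\{x\in D:\|x-z\|\le r\rho\}$. Output a minimizer of $w$ on $E_s\cap D'$, and create a fresh copy of $\mathrm{Track}(D',2r\rho)$.
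> 2. In a later round $t$, if $\mathrm{TV}(\nu_t,\nu_s)\le1/20$, give the copy the set $E_t\cap D'$ with zero penalty and output its answer. Otherwise begin a new phase in round $t$.

By Lemma 1(a), $F_t(z)$ is finite throughout a phase, so $E_t\cap D'$ is nonempty. Each copy handles fewer rounds than its parent, so the recursion is finite. We prove the proposition with last term $10^5H\omega(\sigma)$, by induction on $T$ for all $(D,\rho)$ simultaneously.

*Step 1: the cost of the anchors.* Fix $p\in E_T$ and put $v=w(p)$. End the last phase at $T$. Let $t_1<t_2<\cdots$ list the rounds that are first or last in a phase. Set $t_0=0$, $\nu_0=\pi$ and $\tau_i=t_i-t_{i-1}$. Each interval $(t_{i-1},t_i]$ is either the first round of a phase or all its remaining rounds. Let $z_i$ be that phase's anchor, and let $\bar h_i$ be the sum of the penalties in the interval. Write $\mathbb E_i$ for expectation under $\nu_{t_i}$, and $K_i=\mathrm{KL}(\nu_{t_i}\|\nu_{t_{i-1}})$.

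Define

$$V_0=0,\qquad V_i=t_i(F_{t_i}-v)+J_{t_i},\qquad \Phi_i=-\Gamma\log\int e^{-V_i/\Gamma}d\pi .$$

The set $(1-r)p+rD$ has $\pi$-mass at least $e^{-H}$. It lies within distance $r\rho$ of $p$, so $F_T\le v$ on it. Hence the final value of $\Phi_i$ is at most

$$Q:=\Gamma H+16\sum_t\big[h_t(p)+r\rho\lambda_t\big].$$

By the definition of relative entropy, $\Phi_i-\Phi_{i-1}=\mathbb E_i[V_i-V_{i-1}]+\Gamma K_i$. Where $F_{t_i}$ is finite, monotonicity gives $V_i-V_{i-1}\ge\tau_i(F_{t_i}-v)+16\bar h_i$. Summing,

$$\sum_i\Big(\tau_i\,\mathbb E_i[F_{t_i}-v]+16\,\mathbb E_i\bar h_i+\Gamma K_i\Big)\le Q. \tag{5}$$

Repeat this computation with $(F_t-v)_+$ in place of $F_t-v$, using the corresponding measures. The unnormalized density $e^{-V_i/\Gamma}$ is unchanged on $\{F_{t_i}>v\}$ and can only decrease elsewhere. After normalization, the new measure therefore dominates $\nu_{t_i}$ on that set. Dropping nonnegative terms, we obtain

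$$\sum_i\tau_i\,\mathbb E_i(F_{t_i}-v)_+\le Q. \tag{6}$$

Add $1/4$ times (5) to $15/2$ times (6), and apply Lemma 1(a) to $F_{t_i}$ and $\bar h_i$. This gives

$$\sum_i\Big(\tau_iF_{t_i}(z_i)+\bar h_i(z_i)\Big)+\frac\Gamma4\sum_iK_i\le Tv+8Q. \tag{7}$$

*Step 2: the cost within a phase.* In the first round $s$ of a phase, $w(p_s)=F_s(z)$. Suppose the remaining rounds form the interval $(t_{i-1},t_i]$. By induction, their $w$-cost and internal movement cost total at most $\tau_iF_{t_i}(z_i)+10^5H\omega(2r\sigma)$. The last term is at most $\omega(\sigma)$, by (4) and $\omega(2r\sigma)\le\sqrt{2r}\,\omega(\sigma)$. The step from $p_s$ to $p_{s+1}$ costs at most $\omega(2r\rho)\le\omega(\sigma)$.

Each phase thus exceeds its share of $\sum_i\tau_iF_{t_i}(z_i)$ by at most $2\omega(\sigma)$. For the penalties, $h_t(p_t)\le h_t(z)+r\rho\lambda_t$.

*Step 3: the cost between phases.* Suppose a phase occupies rounds $s,\dots,s'$, with $s'<T$. Put

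$$\kappa=\mathrm{KL}(\nu_{s'}\|\nu_s)+\mathrm{KL}(\nu_{s'+1}\|\nu_{s'}).$$

This is a sum of at most two terms $K_i$, and different phases use different terms. Since $\mathrm{TV}(\nu_{s'+1},\nu_s)>1/20$, Pinsker's inequality gives $\kappa\ge1/400$. Applying Lemma 1(b) twice,

$$\|p_{s'+1}-p_{s'}\|\le\sigma(2+\kappa)+2r\rho\le\sigma(3+\kappa).$$

This jump and the excess from Step 2 together cost at most $(5+\kappa)\omega(\sigma)\le\Gamma\kappa/4$, which (7) covers. Only the excess of the last phase remains. The total cost is therefore at most

$$Tv+8Q+2\omega(\sigma)+r\rho\sum_t\lambda_t .$$

Since $8\Gamma H+2\omega(\sigma)\le10^5H\omega(\sigma)$, the induction closes. Finally, $H=O(d\log d)$. □

To apply the tracker to the game, take $d=m+1$, $D=\Delta_m\times[-1,1]$ and $\rho=4$. Write points as $p=(y,w)$, with the last coordinate as the objective. Define

$$f_t(y,w)=\langle\ell_t,y\rangle-w,\qquad p^\star=(y^\star,\mathrm{Val}(A)).$$

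Each $f_t$ is linear and 1-Lipschitz, and $f_t(p^\star)\le0$ by (3). If the tracker outputs $p_t=(y_t,w_t)$ and the learner plays $y_t$, she pays $w_t+f_t(p_t)$.

**Theorem 3.** *There is a deterministic learner, who need not know $T$, with $\mathrm{Surplus}_T\le C\sqrt m\log m$ for every game, optimizer and horizon.*

*Proof.* Use Proposition 2 with $\omega(x)=x$, zero penalties, and $E_t=\{p\in D:f_s(p)\le0\text{ for all }s<t\}$. For $t<T$ we have $f_t(p_{t+1})\le0$, so $f_t(p_t)\le\|p_{t+1}-p_t\|$. Also $f_T(p_T)\le2$. Comparing with $p^\star\in E_T$ proves the bound. □

A private learner cannot impose each constraint as it arrives. Instead, she sorts violated constraints into buffers according to the size of the violation. Set

$$L=\frac{C_1(\log T+d^{7/2})}{\epsilon},\qquad \omega(x)=4Lx+70Ld^{-1/4}\sqrt x,$$

where $C_1$ is a large absolute constant. For $k=0,\dots,K:=\lceil\log_2T\rceil$, buffer $k$ has scale $a_k=2^{-k}d^{-5/2}$. Its threshold is $L_0=L$ for $k=0$ and $L_k=kdL$ for $k\ge1$. Each buffer runs in consecutive *sessions*. A session starts with an empty buffer and a fresh AboveThreshold with threshold $L_k$.

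> **Algorithm 2:** Private Tracking
>
> Start with $E_1=D$ and $h_1=0$. In round $t$:
>
> 1. Give $(E_t,h_t)$ to $\mathrm{Track}(D,4)$, receive $p_t=(y_t,w_t)$, and play $y_t$.
> 2. If $f_t(p_t)>a_K$, store $f_t$ in buffer $k$, where $k$ is the least index with $f_t(p_t)>a_k$.
> 3. Give the size of each buffer $k$ to its AboveThreshold. If it fires, do the following and end the session.
>     - If $k=0$, release $\widetilde f=\sum_{f\text{ stored}}f+\langle Z,\cdot\rangle$ by the norm mechanism.
>     - If $k\ge1$ and every point $p_s$ of the session is within $a_k/4$ of $p_t$, release a halfspace $P_u=\{p:\langle u,p-p_t\rangle\ge a_k/4\}$ by the exponential mechanism. The candidates $u$ are the vectors in $[-1,1]^d$ whose coordinates are multiples of $a_k/16$. The score of $u$ is $\min_{p\in D\setminus P_u}\#\{f\text{ stored}:f(p)>0\}$.
> 4. Set $h_{t+1}=2(\widetilde f)_+$ if a sum was released in this round, and $h_{t+1}=0$ otherwise. Intersect $E_t$ with the released halfspaces to obtain $E_{t+1}$. If the intersection is empty, set $E_{t+1}=E_t$ instead.

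**Theorem 4.** *Algorithm 2 is $\epsilon$-private. For every game and every adaptive optimizer,*

$$\mathrm{Surplus}_T\le C\,\frac{(\sqrt m\log T+m^4)\log m}{\epsilon}.$$

*Proof.* *Privacy.* Fix the record of all firing times and released values. It determines every $p_t$, every session, and the type of each release. Its density is a product with one factor per session. Replacing one $\ell_t$ affects at most two sessions, and in each it adds, removes or replaces one stored function.

Such a change moves buffer sizes and scores by at most 1. It moves the coefficient vector of a sum by at most 2 in $\ell_\infty$. Each affected factor changes by at most $e^{\epsilon/2}$, so the density of the record changes by at most $e^\epsilon$.

*The halfspaces are valid.* Consider a halfspace released in round $t$ from a buffer $k\ge1$ that holds $b\ge L_k/2$ functions. Every stored function is positive on the closed ball of radius $a_k/2$ around $p_t$. Let $U$ be the set of points of $D$ at which fewer than $b/(d+1)$ stored functions are positive.

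By Carathéodory's theorem, a point of $\operatorname{conv}U$ is a convex combination of $d+1$ points of $U$. Some stored function is nonpositive at all of these points, and hence at their combination. So $\operatorname{conv}U$ is disjoint from the ball. By separation, some $u$ with $\|u\|_\infty=1$ satisfies $\langle u,p-p_t\rangle\ge a_k/2$ on $U$. Rounding $u$ to a candidate changes this expression by at most $a_k/4$ on $D$. Some candidate therefore has score at least $b/(d+1)\ge kL/4$.

On the other hand, a candidate with $p^\star\notin P_u$ has score zero. For large $C_1$, the probability of choosing such a candidate is at most

$$(33/a_k)^d\,e^{-k\epsilon L/32}\le T^{-4}.$$

Let $\mathcal G$ be the event that all Laplace variables have magnitude at most $L/4$ and all released halfspaces contain $p^\star$. The first condition implies that buffer $k$ fires only with at least $L_k/2$ functions and never holds more than $2L_k$. A union bound gives

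$$\mathbb P(\mathcal G^c)\le2T(K+1)e^{-\epsilon L/64}+TK\cdot T^{-4}\le1/T.$$

Until the last paragraph, assume $\mathcal G$. In particular, $p^\star\in E_t$ for all $t$, and every released halfspace is imposed.

*Small violations.* We bound $\sum_tf_t(p_t)$ in parts. Rounds whose function is not stored contribute at most $Ta_K\le1$. Sessions containing round $T$ contribute at most $4L+\sum_{k\ge1}4L_ka_k\le6L$.

Call the other sessions *closed*. Put $\delta_t=\|p_{t+1}-p_t\|$, and define the *length* of a closed session as the sum of $\delta_t$ over all its rounds. A closed session of buffer $k\ge1$ has length at least $a_k/4$. Indeed, either the distance test in Step 3 failed, or the released halfspace forced the next point to move that far.

There are thus at most $2a_k^{-1/2}\sum_{t<T}\sqrt{\delta_t}$ such sessions, and each contributes at most $4L_ka_k$. Since $\sum_{k\ge1}k2^{-k/2}<8.3$, their total contribution over $k\ge1$ is at most

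$$70Ld^{-1/4}\sum_{t<T}\sqrt{\delta_t}. \tag{8}$$

*Large violations.* Suppose buffer 0 has $N$ closed sessions, with noises $Z_1,\dots,Z_N$ and total contribution $X$. Then $X\ge NLa_0/2$. Since $\|p\|\le2$ on $D$, a session that ends in round $t$ with noise $Z_i$ contributes at most

$$\sum_{f\text{ stored}}f(p_{t+1})+2L\cdot\text{length}\le\tfrac12h_{t+1}(p_{t+1})+2\|Z_i\|_\infty+2L\cdot\text{length}.$$

Write $X=2X-X$, and use the upper bound on the first term and the lower bound on the second:

$$X\le\sum_{t\le T}h_t(p_t)+4L\sum_{t<T}\delta_t+\sum_{i\le N}\Big(4\|Z_i\|_\infty-\frac{La_0}2\Big). \tag{9}$$

The movement terms in (8) and (9) add up to $\sum_{t<T}\omega(\delta_t)$.

The $i$th penalty is at most $4\|Z_i\|_\infty$ at $p^\star$, and its Lipschitz constant is at most $4L+2\|Z_i\|_\infty$. As $r\le10^{-4}d^{-3}$, it adds at most $521\|Z_i\|_\infty+La_0/4$ to the right side of Proposition 2. That proposition now gives, on $\mathcal G$,

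$$\sum_t\langle\ell_t,y_t\rangle-T\,\mathrm{Val}(A)\le CL\sqrt d\log d+W,\qquad W=\sum_{i\le N}\Big(525\|Z_i\|_\infty-\frac{La_0}4\Big).$$

The variable $W$ is defined whether or not $\mathcal G$ holds. Each $Z_i$ is drawn independently after the decision to close its session, and $La_0\ge C_1d/\epsilon$. Hence $\mathbb EW\le0$ for large $C_1$. Always $W\ge-TL$, and the realized surplus is at most $2T$. Accounting for $\mathcal G^c$ therefore adds at most $L+2$ to the expectation. Substituting $L$ proves the theorem. □

It remains to add a regret guarantee without giving up the surplus bounds.

**Proposition 5.** *For known $T$, the bound of Theorem 3 can be attained together with $\mathrm{Regret}_T\le C\sqrt{T\log(mT)}$. The bound of Theorem 4 can be attained by an $\epsilon$-private learner with $\mathrm{Regret}_T\le C\sqrt{mT\log(mT)/\epsilon}$. Both hold against adaptive optimizers.*

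*Proof.* Let $y^0_t$ be the play of our learner, and let $y_t^1,\dots,y_t^M$ be the plays of $M$ advisors. Split time into $I$ batches of $b=\lceil M/\epsilon\rceil$ rounds, the last possibly shorter. Put $\eta=\sqrt{\log(MT)/(bT)}$. If $\eta>1/(8b)$, the bound (10) below is trivial and we play $y_t^0$.

Otherwise, give $y^0$ the fixed weight 1 and each advisor the initial weight $\eta/M$, and play the weighted average. After batch $i$, multiply the weight of advisor $j$ by

$$\exp\big(\eta(\Delta_{ij}+\zeta_{ij})-36\eta^2b^2\big),\qquad \Delta_{ij}=\sum_{t\text{ in batch }i}\langle\ell_t,y^0_t-y_t^j\rangle,\qquad\zeta_{ij}\sim\mathrm{Lap}(4M/\epsilon),$$

with independent noises. Given the plays $y^j_t$, these updates are $\epsilon$-private, because one input changes the array $(\Delta_{ij})$ by at most $4M$ in $\ell_1$. Without privacy, take $b=1$ and $\zeta_{ij}=0$.

We have $\mathbb Ee^{\pm\eta\zeta_{ij}}\le e^{32\eta^2b^2}$ and $|\eta\Delta_{ij}|\le2\eta b\le1/4$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/4$, the multiplier has conditional mean at most $1+\eta\Delta_{ij}$. Let $\Lambda$ and $\Lambda^j$ be the total losses of the average and of $y^j$, and let $W$ be the final total weight. Jensen's inequality gives

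$$\mathbb E\log W\le\eta+\eta\,\mathbb E[\Lambda^0-\Lambda].$$

Since $W\ge1$, we get $\mathbb E\Lambda\le\mathbb E\Lambda^0+1$, so the surplus bound is preserved.

Moreover, $W$ is at least the final weight of every advisor, and $\mathbb E\max_j(-\eta\sum_i\zeta_{ij})\le\log M+32\eta^2b^2I$. Hence

$$\mathbb E\Big[\Lambda-\min_{j\ge1}\Lambda^j\Big]\le1+\frac{\log(M^2/\eta)}\eta+68\eta b^2I\le C\sqrt{bT\log(MT)}. \tag{10}$$

Take the $m$ pure strategies as advisors. In the private case the combined learner is $2\epsilon$-private by composition, so run it with $\epsilon/2$. □

**Remark 1.** *The proofs use the game only through (3). They remain valid if the optimizer sees $y_t$ before choosing $x_t$.*

### 3.2 Lower Bound

We now show that no learner does substantially better, even one with no regret guarantee.

**Theorem 6.** *If $T\ge m$, then $S_T(m)\ge\sqrt m/2$. If $T\ge(Cm/\epsilon)^4$, then $S^\epsilon_T(m)\ge c\sqrt m\log T/\epsilon$. Both bounds hold for games with $n\le m$.*

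*Proof.* *The games.* Let $N$ be a power of two with $m/4<N\le m/2$, and put $\gamma=N^{-1/2}$. Let $H_1,\dots,H_N\in\{\pm1\}^N$ be the rows of a Hadamard matrix, and set $u_j=(H_j,-H_j,0,\dots,0)\in\mathbb R^m$. For $\chi\in\{\pm1\}^N$, the game $A_\chi$ has the rows $\chi_ju_j$ and one *neutral* row whose entries all equal $-\gamma$.

Its value is $-\gamma$. The neutral row guarantees this much. Conversely, $z=-(\gamma/N)\sum_j\chi_jH_j$ satisfies $\chi_j\langle H_j,z\rangle=-\gamma$ and $\|z\|\le\sqrt N\|z\|_2=1$. Take the vector $(z_+,z_-,0,\dots,0)$ and split the missing mass equally between coordinates $1$ and $N+1$. This strategy pays $-\gamma$ against every row.

Draw $\chi$ uniformly before play. It suffices to bound the surplus on average over $\chi$.

*Without privacy.* The optimizer plays $\chi_ju_j$ in round $j\le N$ and the neutral row afterwards. Since $y_j$ is independent of $\chi_j$, each of the first $N$ rounds has expected payoff zero. The surplus is $N\gamma\ge\sqrt m/2$.

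*Privacy under adaptive play.* Consider two deterministic optimizers who use finitely many rows. Suppose that for every output sequence $y$, the input sequences $\ell(y)$ and $\ell'(y)$ they produce differ in at most $k$ rounds. Write $\mathbb P_\ell$ for the learner's output law on a fixed input $\ell$. By causality, an event $\mathcal B$ has probability

$$\sum_{\ell,\ell'}\mathbb P_\ell\big(\mathcal B\cap\{\ell(y)=\ell,\ \ell'(y)=\ell'\}\big)$$

against the first optimizer. Replacing $\mathbb P_\ell$ by $\mathbb P_{\ell'}$ gives its probability against the second. Comparing term by term, the two probabilities differ by a factor of at most $e^{\epsilon k}$.

*The attack.* Set

$$R=\lfloor T^{1/4}\rfloor-1,\qquad b=\lfloor\sqrt T\rfloor,\qquad k=\lfloor\epsilon^{-1}\log(R/8)\rfloor.$$

For large $C$, the assumption on $T$ gives

$$N(R+1)b\le T,\qquad k\ge\frac{\log T}{8\epsilon},\qquad b\ge\frac{8k}\gamma,\qquad Re^{-b\gamma^2/32}\le\frac18.$$

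The optimizer uses $N$ consecutive stages. Each consists of blocks $0,\dots,R$, with $b$ rounds per block. In stage $j$ he draws $s\in\{1,\dots,R\}$ uniformly. Let $X_t=\chi_j\langle u_j,y_t\rangle$, and let $\mu_t$ be its conditional mean given past play and his own random choices. He can compute $\mu_t$ from the learner's rule.

From block $s$ onward, he *strikes* by playing $\chi_ju_j$ whenever $\mu_t\ge-\gamma/2$, until he has struck $k$ times or the stage ends. In all other rounds he plays the neutral row. A strike earns conditional expected surplus at least $\gamma/2$, and a neutral round earns zero.

We claim that each stage has $k$ strikes with probability at least $1/4$. Let $Y_i$ be the average of $X_t$ over block $i$, and define

$$\mathcal B_s=\{Y_{s-1}\ge0\ \text{ and }\ Y_i<0\text{ for all }s\le i\le R\}.$$

If there are fewer than $k$ strikes, then in every block $i\ge s$ the average of $\mu_t$ is at most $-\gamma/2+2k/b\le-\gamma/4$. One of the following three events must then occur.

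1. In some block $i\ge s$, the average $Y_i$ exceeds the average of $\mu_t$ by at least $\gamma/4$. By the Azuma–Hoeffding inequality, this has probability at most $Re^{-b\gamma^2/32}\le1/8$.
2. $Y_{s-1}<0$. Play before block $s$ does not depend on $\chi_j$, so this has probability at most $1/2$.
3. $\mathcal B_s$ occurs. Fix $\chi$ and the optimizer's draws in earlier stages, and ignore later stages. The events $\mathcal B_1,\dots,\mathcal B_R$ are disjoint. Compare the attack with the optimizer who stays neutral throughout stage $j$, whose output law does not depend on $s$. Their inputs differ in at most $k$ rounds. Averaged over $s$, this event therefore has probability at most $e^{\epsilon k}/R\le1/8$.

These probabilities sum to at most $3/4$, which proves the claim. Summing over stages,

$$\mathrm{Surplus}_T\ge N\cdot\frac k4\cdot\frac\gamma2\ge\frac{\sqrt m\log T}{128\,\epsilon}.$$

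□

Theorems 3, 4 and 6 together prove (1) and (2).

## 4 Examples

The first example is Rock–Paper–Scissors, where alternation wins $\Omega(\sqrt T)$ from DP-MWU [Su, 2026]. Use that same DP-MWU as the only advisor in the proof of Proposition 5, and divide $\epsilon$ by three. The resulting private learner has regret at most $O(\sqrt{T\log T/\epsilon})$ more than its DP-MWU advisor. Yet no optimizer, alternating or otherwise, wins more than $O(\log T/\epsilon)$ from it.

The second example is the case $m=2$ of Theorem 6. The game is known to be one of

$$\begin{pmatrix}1&-1\\-1&-1\end{pmatrix},\qquad\begin{pmatrix}-1&1\\-1&-1\end{pmatrix}.$$

A non-private learner plays uniformly until she sees a nonconstant payoff vector, then plays the better column, and concedes at most 1. Every private learner concedes $\Omega(\log T/\epsilon)$ in one of the two games. One unknown bit is enough to separate the two settings.

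## 5 Future Directions

For fixed $m$ and large $T$, our bounds are tight in $T$ and $\epsilon$. A factor $\log m$ remains in both (1) and (2). The term $m^4$ in (2) is of lower order only when $\log T$ exceeds $m^{7/2}$, so the private dependence on $m$ at shorter horizons is open.

We make no claim of computational efficiency. In particular, Algorithm 2 samples from an exponentially large grid, and a polynomial-time version would be valuable.

Finally, Theorem 6 uses pure privacy and an adaptive optimizer. We do not know the optimal surplus under approximate privacy or against oblivious optimizers. Nor do we know the smallest private regret that is compatible with optimal surplus.
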